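\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Err}{\operatorname{Err}}

\title{Federated Multi-Sequence Stochastic Approximation with\\ Optimal Dependence on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-sequence stochastic approximation (MSA) solves an outer equation coupled to a chain of $N$ inner equations, a structure shared by bilevel and multi-level compositional optimization. The known rate for federated MSA leaves the cost of the depth $N$ undetermined. We develop FedSweep and prove that, with $M$ clients, $R$ rounds, $K$ oracle calls per round, heterogeneity $\tau$ and noise $\sigma$, its error on a normalized chain is of order
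\[
\frac{N\tau}{R}+\frac{N}{\sqrt K R}+\frac{N^2\sigma^2}{MKR}+\Big(\frac{N^2\sigma}{MKR}\Big)^{2/3},
\]
with constants independent of $N$. The result requires neither smooth fixed-point maps nor monotonicity of the individual clients. We also show that (i) all four powers of $N$ are optimal among zero-respecting algorithms, and (ii) the earlier method FedMSA, run with a common inner step size, can lose a factor exponential in $N$.
\end{abstract}

\section{Introduction}
Many learning problems are nested: the update direction of the main variable depends on auxiliary quantities, each defined by an equation involving the previous one. The inner solution of a bilevel problem and the intermediate values of a composition are examples. Multi-sequence stochastic approximation \cite{shen} treats such problems in a common form. When the data are held by $M$ clients, the task is to find $x=z^0$ and $z^1,\dots,z^N$ with
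\begin{equation}\tag{Fed-MSA}\label{prob}
\frac1M\sum_{m=1}^M\bP^m(x,z^1,\dots,z^N)=0,\qquad
\frac1M\sum_{m=1}^M\bS^{m,n}(z^{n-1},z^n)=0\quad(1\le n\le N).
\end{equation}
Tarzanagh, Li, Sharma and Oymak \cite{fedmsa} introduced this problem and the algorithm FedMSA. Their main result, \cite[Theorem 3.1]{fedmsa}, bounds the squared outer and inner errors after $R$ rounds of $K$ local steps by a multiple of
\begin{equation}\label{old}
\frac{\tau}{R}+\frac1{\sqrt KR}+\frac{\sigma^2}{MKR}+\Big(\frac{\sigma}{MKR}\Big)^{2/3}.
\end{equation}
The multiple is described as polynomial in $N$ but is not computed. Apart from the power of $K$ in its second term, \eqref{old} already meets the single-level lower bound of Patel et al.\ \cite{patel}. What separates a deep chain from a single level is therefore contained in the hidden multiple.

\paragraph{Challenge of Depth in \eqref{prob}.}
Every level follows a target that moves with the previous level. Losing a constant factor per level gives an exponential loss overall, and Section~\ref{sec:ex} shows that this can happen to FedMSA even with identical clients and no noise. Heterogeneity is a second obstacle. If each averaged fixed-point map is nonexpansive, the composition of one client's maps may still expand distances by about $(1+\tau)^N$. When $N\tau\gg1$, no client need have a useful model of the whole chain, and it is not evident that local updates help.

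\paragraph{Contributions:} We determine the cost of depth in each term of \eqref{old}; see Table~\ref{tab}.
\begin{itemize}
\item \textbf{A Depth-Optimal Algorithm (Theorem~\ref{thm:up}).} FedSweep updates blocks of levels in parallel and freezes them from left to right. The heterogeneity term of its round complexity is $\cO(N\tau/\epsilon)$ at every depth, without logarithmic factors.
\item \textbf{Weaker Assumptions, Stronger Guarantee.} Fixed-point maps need only be Lipschitz. Only the averaged maps need be monotone, and only one client need resemble the average. We control the square of the sum of the inner errors, which can be $N$ times the sum of their squares. For additive noise, $1/(\sqrt KR)$ improves to $1/(KR)$.
\item \textbf{Matching Lower Bounds (Theorem~\ref{thm:low}).} For bounded condition numbers and small $\epsilon$, the round complexity is optimal among zero-respecting algorithms, up to a factor $\log(2M)$ in one term.
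\item \textbf{An Exponential Separation (Proposition~\ref{prop}).} On an explicit linear chain, FedMSA with a common inner step size has error $\Omega(2^N/(N^2KR))$, while FedSweep has error $\cO(N/(KR))$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
& $\frac{\tau}{R}$ & $\frac1{\sqrt KR}$ & $\frac{\sigma^2}{MKR}$ & $\big(\frac{\sigma}{MKR}\big)^{2/3}$\\
\midrule
FedMSA \cite{fedmsa} & \multicolumn{4}{c}{unspecified; see Section~\ref{sec:ex}}\\
FedSweep (Theorem~\ref{thm:up}) & $N$ & $N$ & $N^2$ & $N^{4/3}$\\
Lower bound (Theorem~\ref{thm:low}) & $N$ & $N/\log(2M)$ & $N^2$ & $N^{4/3}$\\
\bottomrule
\end{tabular}
\caption{The factor multiplying each term of \eqref{old}, for $\tau\le1$ and with the parameters $\kappa,\ell,\Delta$ of Section~\ref{sec:conv} fixed.}
\label{tab}
\end{table}

\section{Our Setting and Proposed Algorithm}
Write $[N]=\{1,\dots,N\}$ and $u=(z^0,\dots,z^N)=(x,Z)$. We regard the outer map as level $0$, so $\bS^{m,0}:=\bP^m$. The averages are $\bS^n:=\frac1M\sum_m\bS^{m,n}$ and $\bP:=\bS^0$. Fix nonnegative weights $\zeta_0,\dots,\zeta_N$ with sum $1$, and define the seminorms
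\[
|u|_0^2:=\sum_{n=0}^N\zeta_n\|z^n\|^2,\qquad
|u|_n^2:=\tfrac12\|z^{n-1}\|^2+\tfrac12\|z^n\|^2\quad(n\in[N]).
\]
From here on, $\cO$ and $\Omega$ hide only universal constants.

\begin{definition}[Calls and rounds]
An oracle call by client $m$ draws a fresh sample $\xi$. For each level $n$, it returns an unbiased estimate $s^{m,n}(\cdot\,;\xi)$ of $\bS^{m,n}$ at two arguments, selected for that level before the draw. Samples of different calls are independent, while the levels within a call may be dependent. In a round, each client makes at most $K$ sequential calls, and the clients then exchange messages through the server.
\end{definition}

One local step of FedMSA is one call. We use the \emph{local} and \emph{global} difference estimates with batch size $b$, whose $n$th components are
\begin{align*}
\D^{{\rm loc},n}_b(u,u')&=\frac1b\sum_{k=1}^b\big[s^{1,n}(u;\xi_k)-s^{1,n}(u';\xi_k)\big],\\
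\D^{{\rm glo},n}_b(u,u')&=\frac1{Mb}\sum_{m=1}^M\sum_{k=1}^b\big[s^{m,n}(u;\xi^m_k)-s^{m,n}(u';\xi^m_k)\big].
\end{align*}
Similarly, $\widehat{\bS}_b(u)$ has components $\frac1{Mb}\sum_{m,k}s^{m,n}(u;\xi_k^m)$. Client~1 holds the iterates, so local estimates require no communication.

\subsection{The Proposed Framework: FedSweep}
A \emph{segment} is a set of consecutive levels $I=\{p+1,\dots,p+n\}$. A \emph{state} on $I$ is a tuple $v=(v^p,\dots,v^{p+n})$, and $v^p$ is its \emph{input}. A solver receives $v$ and estimates $g^i$ of $\bS^i(v)$ for $i\in I$. It keeps the input fixed and approximately solves the equations of $I$. Algorithm~\ref{alg:sweep} turns a solver $\cA$ for $n$ levels into a solver for $Bn$ levels.

\begin{algorithm}[t]
\caption{\textsc{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input}: $(v,g)$ on a segment $I$ with $|I|\le Bn$; solver $\cA$; parameters $B,\delta,w$; estimate $\D_b$.
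\State Split $I$ into consecutive blocks $I_1,\dots,I_B$ of $n$ levels (the last ones may be short or empty).
\State $v_0=v$, \ $t_*=w+\lceil(1+\delta)B\rceil$.
\For{$t=0,\dots,t_*-1$}
\State $g_t=g+\D_b(v_t,v)$.
\State Call block $j$ \emph{active} if $t<w+(1+\delta)j$, and \emph{frozen} otherwise.
\State Run $\cA$ from $(v_t,g_t)$ on all active blocks in parallel, each with its own fixed copy of its input.
\State Form $v_{t+1}$ from the results, leaving frozen blocks unchanged.
\EndFor
\State \textbf{Output}: $v_{t_*}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{FedSweep}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $u_0$; $W$ epochs of length $H$; batch sizes $b,b'$; momentum $\rho$.
\State $T=WH$, \ $q_0=\widehat{\bS}_{Wb'}(u_0)$.
\For{$t=0,\dots,T-1$}
\State $x_{t+1}=x_t-\frac12q_t^0$, \ $u_t'=(x_{t+1},Z_t)$.
\State $g_t=q_t+\D_b(u'_t,u_t)$.\label{l:g}
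\State $u_{t+1}=\textsc{Solve}(u'_t,g_t)$.
\If{$H$ divides $t+1$}
\State $q_{t+1}=\widehat{\bS}_{b'}(u_{t+1})+(1-\rho)\big(q_{t+1-H}-\widehat{\bS}_{b'}(u_{t+1-H})\big)$, with one batch for both points.\label{l:storm}
\Else
\State $q_{t+1}=q_t+\D^{\rm loc}_b(u_{t+1},u_t)$.\label{l:sarah}
\EndIf
\EndFor
\State \textbf{Output}: $\tilde u=u_t$ with $t$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} alternates a step in $x$ with a routine \textsc{Solve} on the whole chain. This routine consists of nested sweeps around a one-level iteration. Short segments use local estimates and long segments use global ones. The change occurs at a length proportional to $1/\gamma$, where
\begin{equation}\label{gamma}
\gamma:=\min\Big\{1,\ \tau+\frac{\ell}{\sqrt K}+\frac1K\Big\}
\end{equation}
and $\ell$ is the Lipschitz constant of the noise. Appendix~\ref{app:up} specifies all parameters.

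\textbf{Freezing and Variance Reduction.} Solving a block moves the input of the next block, so it pushes residual to the right. The freezing front travels slightly more slowly than this residual, and little of it remains in frozen blocks. Correcting a cheap model by accurate parallel evaluations is the principle of Parareal \cite{lions,gander}. The estimators in lines~\ref{l:storm} and~\ref{l:sarah} are those of STORM \cite{storm} and SARAH/SPIDER \cite{sarah,spider}, combined as in \cite{patel,fedmsa}.

\textbf{Communication.} A global estimate uses two exchanges, each with $\cO(1)$ vectors per level and client. Our round counts include these exchanges and every batch, also the initial one.

\section{Convergence Analysis}\label{sec:conv}
We state the assumptions in normalized units.

\begin{assumption}[Averaged maps]\label{as1}
There is $\kappa\ge1$ such that the following hold.
\begin{itemize}
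\item[\textbf{A1.}] For each $n\in[N]$ there is a $1$-Lipschitz map $z^{n,*}$ such that, for all $y,z$,
\[
\langle\bS^n(y,z),z-z^{n,*}(y)\rangle\ge\|z-z^{n,*}(y)\|^2,\qquad
\|\bS^n(y,z)\|\le\kappa\|z-z^{n,*}(y)\|.
\]
\item[\textbf{A2.}] $\|\bP(u)-\bP(u')\|\le|u-u'|_0$ for all $u,u'$.
\item[\textbf{A3.}] Let $u^*(x)=(x,z^{1,*}(x),z^{2,*}(z^{1,*}(x)),\dots)$. Then $\bP(u^*(x))=\nabla f(x)$ for a function $f$ bounded below.
\end{itemize}
\end{assumption}

\begin{assumption}[Noise]\label{as2}
For all $m$ and $0\le n\le N$, the noise $\Xi^{m,n}(u)=s^{m,n}(u;\xi)-\bS^{m,n}(u)$ satisfies
$\E\|\Xi^{m,n}(u)\|^2\le\sigma^2$ and $\E\|\Xi^{m,n}(u)-\Xi^{m,n}(u')\|^2\le\ell^2|u-u'|_n^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as3}
For $0\le n\le N$, the map $\bS^{1,n}-\bS^n$ is $\tau$-Lipschitz with respect to $|\cdot|_n$.
\end{assumption}

These assumptions cover the setting of \cite{fedmsa}. We read that setting as its proofs use it: the oracles are Lipschitz in mean square, the monotonicity inequality is a lower bound, and a potential $f$ exists. Suppose $z^{n,*}$ is $L_{z,n}$-Lipschitz, the monotonicity modulus is $\lambda_n$, and $\bP$ is $L_P$-Lipschitz in the Euclidean norm. Put $G_n=\prod_{j=1}^n\max(1,L_{z,j})$. Use the variables $z^n/G_n$ and the maps $\bS^{m,n}/(\lambda_nG_n)$, divide $\bP^m$ and $f$ by $L_P(\sum_{n=0}^NG_n^2)^{1/2}$, and take $\zeta_n\propto G_n^2$. Up to a factor $\sqrt2$, the resulting $\kappa,\ell,\tau$ are bounded by the largest ratio of the corresponding level-$n$ constant to $\lambda_n$, with $\lambda_0:=L_P$. The products $G_n$ only fix the units of noise and error.

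Define
\[
\res(u):=\sum_{n=1}^N\|z^n-z^{n,*}(z^{n-1})\|,\qquad \Err(u):=\|\nabla f(x)\|^2+\res(u)^2,
\]
and let $\Delta\ge f(x_0)-\inf f+\res(u_0)^2$.

\begin{theorem}\label{thm:up}
Suppose Assumptions~\ref{as1}--\ref{as3} hold, and let $\gamma$ be given by \eqref{gamma}. For all $N,M,K\ge1$ and $\epsilon>0$, FedSweep with suitable parameters attains $\E\,\Err(\tilde u)\le\epsilon$ in
\begin{equation}\label{rounds}
\cO\left(1+\kappa^2\Big(N\gamma+\frac{N^2\ell^2}{MK}\Big)\frac{\Delta}{\epsilon}
+\frac{N^2\sigma^2}{MK\epsilon}+\frac{N^2\ell\sigma\Delta}{MK\epsilon^{3/2}}\right)
\end{equation}
rounds. Consequently, for every budget $R$ larger than a universal constant, it can attain
\begin{equation}\label{rate}
\E\,\Err(\tilde u)=\cO\left(\frac{\kappa^2N\gamma\Delta}{R}
+\frac{N^2(\sigma^2+\kappa^2\ell^2\Delta)}{MKR}
+\Big(\frac{N^2\ell\sigma\Delta}{MKR}\Big)^{2/3}\right).
\end{equation}
\end{theorem}

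For the lower bound, all variables lie in the same space $\mathbb R^d$ and $u_0=0$. An index is \emph{known} to a client if that coordinate was nonzero, at any level, in one of the client's previous oracle answers or in any answer of an earlier round. An algorithm, possibly randomized, is \emph{zero-respecting} if every query is supported on the indices known to the querying client, and the output is supported on indices that have appeared in some answer. Message sizes are unrestricted. This is the class of \cite{carmon,patel}, adapted to several sequences. It contains FedMSA and FedSweep.

\begin{theorem}\label{thm:low}
There is a universal $c>0$ with the following property. Let $N,K\ge1$, $M\ge2$, $\tau,\ell,\sigma\ge0$ and $0<\epsilon\le c\Delta$. If $\ell>0$, assume also $\epsilon\le c\sigma^2\min\{\ell^{-2},N^2/K\}$. There is an instance satisfying Assumptions~\ref{as1}--\ref{as3}, with $\kappa=1$ and $\zeta_0=\zeta_N=\frac12$, on which every zero-respecting algorithm with $\E\|\nabla f(\tilde x)\|^2\le\epsilon$ uses
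\[
\Omega\left(\Big(\min\{1,\tau\}+\frac1K+\frac{\min\{1,\ell/\sqrt K\}}{\log(2M)}\Big)\frac{N\Delta}{\epsilon}
+\frac{N^2\sigma^2}{MK\epsilon}+\frac{N^2\ell\sigma\Delta}{MK\epsilon^{3/2}}\right)
\]
rounds. The instance has smooth fixed-point maps, and every client satisfies Assumption~\ref{as3}.
\end{theorem}

\textbf{Comparison with previous MSA results}: At fixed $N$, the bound \eqref{rate} implies \eqref{old}. It does so without the Lipschitz Jacobians of $z^{n,*}$ and the client-wise monotonicity assumed in \cite{fedmsa}. For growing $N$ it is sharp. In the range of Theorem~\ref{thm:low} we have $\ell^2/\epsilon=\cO(\ell\sigma/\epsilon^{3/2})$, so the two theorems agree up to $\kappa^2$ and the displayed logarithm. In particular, if $\kappa=\cO(1)$ and $\ell/\sqrt K+1/K\le\tau\le1$, then the zero-respecting round complexity in that range is
\[
\Theta\left(\frac{N\tau\Delta}{\epsilon}+\frac{N^2\sigma^2}{MK\epsilon}+\frac{N^2\ell\sigma\Delta}{MK\epsilon^{3/2}}\right).
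\]
This is the single-level expression of \cite{patel} with $(\tau,\ell,\sigma)$ replaced by $(N\tau,N\ell,N\sigma)$. Thus heterogeneity and noise add across levels, and similarity still saves the full factor $\tau$ when $N\tau\gg1$.

\section{An Example}\label{sec:ex}
A sharper analysis of FedMSA with equal inner step sizes cannot give Theorem~\ref{thm:up}. Identify $\mathbb R^2$ with $\mathbb C$, and take identical clients with exact oracles and
\[
\bP=0,\qquad \bS^n(y,z)=(1+\mathrm i)(z-y),\qquad x_0=0,\qquad z_0^1=\dots=z_0^N=1.
\]
Our assumptions hold with $z^{n,*}(y)=y$, $\kappa=\sqrt2$, $\tau=\ell=\sigma=0$ and $\Delta=1$. By \eqref{rate}, the error of FedSweep is $\cO(N/(KR))$.

\begin{proposition}\label{prop}
On this instance, run FedMSA \cite[Algorithm 1]{fedmsa} with any fixed $\beta_1=\dots=\beta_N=\beta>0$. For all sufficiently large $R$, its output satisfies
\[
\E\|\tilde z^N-z^{N,*}(\tilde z^{N-1})\|^2\ge\frac{2^N}{32N^2KR}.
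\]
\end{proposition}

The proposition does not cover unequal step sizes. The analysis in \cite{fedmsa} has an exponential loss there as well. In our units, making the coefficients $C^n$ of its Lemma B.2 negative requires $(1+8\beta_{n-1})(1-\beta_n)<1$. With $\beta_n\le\frac12$, this forces $\beta_{n-1}<\beta_n/4$.

\section{Related Work}
\noindent\textbf{Multi-Sequence Stochastic Approximation}. Shen and Chen \cite{shen} proved an $\epsilon^{-2}$ sample bound for non-federated MSA with smooth fixed-point maps. Huang et al.\ \cite{huang} removed that smoothness assumption at the same rate. For explicit smooth compositions on one machine, Zhang and Xiao \cite{zhang} obtained the rate $\epsilon^{-3/2}$ with a factor $N^4$. Their problem class and normalization differ from ours, so the powers of $N$ are not directly comparable. See \cite{jiang} for recent momentum methods.

\noindent\textbf{Federated Nested Optimization.} The closest work is \cite{fedmsa}, which builds on the single-level methods of \cite{murata,patel}. Distributed multi-level methods appear in \cite{yang,gao}; their exponents of $\epsilon$ are independent of the number of levels. We know of no earlier matching bounds for the joint dependence on depth and heterogeneity.

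\noindent\textbf{Parallel Solvers and Lower Bounds.} Besides Parareal, our sweep is related to the diagonal scheduling of Picard iterations in \cite{zhou}, and its nested anchors resemble those of \cite{snvrg}. The lower bound uses zero-chains \cite{carmon}, their splitting between clients \cite{as15}, Bernoulli masks with a Lipschitz cutoff \cite{arjevani}, and per-round progress counting \cite{woodworth}. We add a relay of small rotations, which forces each link of the zero-chain to pass through the inner levels.

\section{Conclusions and Discussion}
For \eqref{prob}, depth costs a factor $N$ in the communication terms and $N^2$ in the sample terms. Several limitations remain. The universal constants of FedSweep are large, its parameters depend on the problem constants, and we have not tested it numerically. We do not claim that the factor $\kappa^2$ is optimal. The lower bound concerns zero-respecting algorithms and leaves a factor $\log(2M)$ in one term. Its noisy instances share one sample across levels, so independent levels may allow smaller powers of $N$ in the terms involving $\ell$ and $\sigma$. The lower bounds $N\tau\Delta/\epsilon$ and $N\Delta/(K\epsilon)$ use exact oracles and are unaffected.

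\appendix
\section{Proof for FedSweep}\label{app:up}
\subsection{Auxiliary Lemmas}
For a random vector put $\|X\|_2=(\E\|X\|^2)^{1/2}$. For a random state $v$ and estimates $g$ on a segment $I$, put
\[
\cR_I(v)=\sum_{i\in I}\|v^i-z^{i,*}(v^{i-1})\|_2,\qquad
\cE_I(v,g)=\sum_{i\in I}\|g^i-\bS^i(v)\|_2.
\]
New samples are always independent of the current states and estimates. All iterates are square integrable, by induction and the linear growth implied by the assumptions.

\begin{lemma}\label{lem:basic}
(i) For states $v,v'$ on $I=\{p+1,\dots,p+n\}$ and $i\in I$,
\[
\|v^i-v'^i\|_2\le\|v^p-v'^p\|_2+\cR_{I\cap[i]}(v)+\cR_{I\cap[i]}(v').
\]
(ii) Let $(\bar\tau,\bar\ell)=(\tau,\ell)$ for local estimates and $(\bar\tau,\bar\ell)=(0,\ell/\sqrt M)$ for global ones. With the \emph{accuracy} $\eta=\bar\tau+\bar\ell/\sqrt b$, for $i\ge1$,
\[
\|\D^i_b(v,v')-\bS^i(v)+\bS^i(v')\|_2\le\eta\max_{j\in\{i-1,i\}}\|v^j-v'^j\|_2 .
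\]
\end{lemma}
\begin{proof}
Since $z^{i,*}$ is nonexpansive, $\|v^i-v'^i\|$ is at most $\|v^{i-1}-v'^{i-1}\|$ plus the two level-$i$ residuals. Iterating gives (i). In (ii), condition on $v,v'$. The bias is at most $\bar\tau|v-v'|_i$ and the variance is at most $\bar\ell^2|v-v'|_i^2/b$. Now take expectations.
\end{proof}

\begin{definition}
A $(\theta,A)$-solver of length $n$ maps every square-integrable $(v,g)$, on any segment with $|I|\le n$, to a state $v^+$ with the same input and
\[
\cR_I(v^+)\le\theta\,\cR_I(v)+A\,\cE_I(v,g).
\]
Its schedule, that is, the list of types and batch sizes of its estimates, is fixed in advance and does not depend on $I$.
\end{definition}

Copies of a solver on disjoint segments can share their calls and exchanges, because a call evaluates every level. Each copy still receives fresh samples, so its guarantee is unchanged. We count such a parallel execution as one run.

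\begin{lemma}[One level]\label{lem:base}
There is a $(\frac1{16},4)$-solver of length $1$ that uses $\lceil14\kappa^2\rceil$ estimates of accuracy $\eta\le\frac1{128}$.
\end{lemma}
\begin{proof}
For the state $(y,z_0)$ at level $i$, let $\beta=\kappa^{-2}$ and iterate
\[
z_{k+1}=z_k-\beta\big[g^i+\D_b^i((y,z_k),(y,z_0))\big].
\]
By A1, $\|z-\beta\bS^i(y,z)-z^{i,*}(y)\|^2\le(1-\beta)\|z-z^{i,*}(y)\|^2$. Put $r_k=\|z_k-z^{i,*}(y)\|_2$ and $E=\|g^i-\bS^i(y,z_0)\|_2$. Lemma~\ref{lem:basic} gives
\[
r_{k+1}\le(1-\tfrac\beta2)r_k+\beta E+\beta\eta(r_k+r_0)\le(1-\tfrac\beta4)r_k+\beta\big(E+\tfrac{r_0}{128}\big).
\]
Hence $r_k\le(\ee^{-\beta k/4}+\frac1{32})r_0+4E$. Finally, $\ee^{-3.5}<\frac1{32}$.
\end{proof}

The next lemma is the central step. For small $\delta$, a sweep multiplies the length of a solver by $B$ using about $B$ runs, and it barely increases $A$.

\begin{lemma}[Sweep]\label{lem:sweep}
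Let $1/B\le\delta\le1$, let $w\ge0$ be an integer, and let $\cA$ be a $(\theta,A)$-solver of length $n$. Suppose the estimates in Algorithm~\ref{alg:sweep} have accuracy $\eta$, and
\begin{equation}\label{cond}
\theta\le\delta^2/16,\qquad 24\,An\eta\,t_*\le\delta2^{-w}.
\end{equation}
Then Algorithm~\ref{alg:sweep} is a $(2^{-w},\ee^{5\delta}A)$-solver of length $Bn$.
\end{lemma}
\begin{proof}
Put $r_{j,t}=\cR_{I_j}(v_t)$, $r=\cR_I(v)$, $E_j=\cE_{I_j}(v,g)$ and $\nu=An\eta$. By Lemma~\ref{lem:basic},
$\cE_{I_j}(v_t,g_t)\le E_j+n\eta(r+\sum_{i\le j}r_{i,t})$.
So after $\cA$ has run on an active block $j$, the residual of that block relative to its old input is at most
\[
y_{j,t}:=\theta r_{j,t}+AE_j+\nu\Big(r+\sum_{i\le j}r_{i,t}\Big).
\]
By Lemma~\ref{lem:basic}(i), the last variable of the block moves by at most $r_{j,t}+y_{j,t}$. This changes only the first residual of the next block, by at most the same amount. For active $j$, therefore,
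\begin{equation}\label{transport}
r_{j,t+1}\le y_{j,t}+(r_{j-1,t}+y_{j-1,t})\,\mathbf 1\{j\ge2\text{ and }j-1\text{ is active}\}.
\end{equation}
The frozen blocks form a prefix, so their residuals do not change.

Let $a_{j,t}=w+(1+\delta)j-t$. For $1\le j\le B+1$ define
\[
\omega_{j,t}=\begin{cases}\delta2^{-a_{j,t}},&a_{j,t}>0,\\ 1,&a_{j,t}\le0,\end{cases}
\qquad\text{and put}\qquad \Phi_t=\sum_{j=1}^B\omega_{j,t}r_{j,t}.
\]
If $j$ is active, then $\omega_{j+1,t+1}=2^{-\delta}\omega_{j,t}$. Moreover, $\chi_{j,t}:=\omega_{j,t+1}+\omega_{j+1,t+1}$ satisfies
\begin{equation}\label{chi}
\chi_{j,t}\le3\cdot2^{-a_{j,t}},\qquad \sum_{t:\ j\text{ active}}\chi_{j,t}\le1+4\delta .
\end{equation}
Indeed, $\omega_{j,t+1}=1\le2^{1-a_{j,t}}$ at the last active step. The remaining terms form two geometric series, each with sum at most $2\delta$. Using \eqref{transport} and $1-2^{-\delta}\ge\delta/2$, we obtain
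\[
\Phi_{t+1}-\Phi_t\le\sum_{j\text{ active}}\Big(\chi_{j,t}y_{j,t}-\frac{\delta^2}2\,2^{-a_{j,t}}r_{j,t}\Big).
\]
The sum of $2^{-a_{j,t}}$ over active $j\ge i$ is at most $2$. It is at most $2\cdot2^{-a_{i,t}}$ if $i$ is active. Also, the frozen residuals sum to at most $\Phi_t$. Substituting $y_{j,t}$ and exchanging sums gives
\[
\Phi_{t+1}-\Phi_t\le\Big(3\theta+6\nu-\frac{\delta^2}2\Big)\sum_{j\text{ active}}2^{-a_{j,t}}r_{j,t}
+6\nu(r+\Phi_t)+A\sum_{j\text{ active}}\chi_{j,t}E_j .
\]
Since $t_*\ge B\ge1/\delta$, condition \eqref{cond} gives $6\nu\le\delta^2/4$. The first term is therefore nonpositive.

Put $\lambda=\delta2^{-w}\le1$. Then $(1+6\nu)^{t_*}\le\ee^{\lambda/4}\le1+\lambda/3$ and $\Phi_0\le\lambda r/2$. Iterating the recursion for $\Phi_t+r$ and using \eqref{chi},
\[
\Phi_{t_*}+r\le\Big(1+\frac\lambda3\Big)\Big[\Big(1+\frac\lambda2\Big)r+(1+4\delta)A\,\cE_I(v,g)\Big].
\]
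Thus $\Phi_{t_*}\le\lambda r+\ee^{5\delta}A\,\cE_I(v,g)$. All blocks are frozen at time $t_*$, so $\Phi_{t_*}=\cR_I(v_{t_*})$.
\end{proof}

A single long sweep would need a large batch at every step. Nesting sweeps makes large batches rare.

\begin{lemma}[Nested sweeps]\label{lem:nest}
There is a universal $c_1>0$ with the following property. Let $\cA$ be a $(\frac1{16},A)$-solver of length $n$, let $\Lambda\ge1$ be an integer, and fix a type of estimate with $A\bar\tau\Lambda n\le c_1$. Then there is a $(\frac1{16},\ee^{10}A)$-solver of length $\Lambda n$. It uses $\cO(\Lambda)$ runs of $\cA$ and $\cO(\Lambda)$ further estimates of that type, whose batch sizes sum to $\cO(\Lambda+(A\bar\ell\Lambda n)^2)$.
\end{lemma}
\begin{proof}
Assume $\Lambda\ge2$. Let $Q_k=2^{k(k-1)/2}$, and choose $J\ge1$ with $Q_{J+1}\le\Lambda<Q_{J+2}$. Layer $J+1$ is $\cA$. For $k\le J$, layer $k$ is a sweep over layer $k+1$, with $w_k=2k+2$ and
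\[
(B_k,\delta_k)=(2^k,2^{-k})\quad(k<J),\qquad (B_J,\delta_J)=(\lceil\Lambda/Q_J\rceil,1).
\]
Then $2^k\le B_k\le2^{2k+1}$ and $\Lambda\le Q_JB_J\le2\Lambda$. Layer $k\le J$ has length $n_k=nQ_JB_J/Q_k$, and $n_{J+1}=n$. Its number of steps is $t_k=2^k+2k+3$ for $k<J$, and $t_J=2B_J+2J+2$. In both cases $t_k\le4B_k$, so $n_{k+1}t_k\le8\Lambda n/Q_k$. Set
\[
\eta_k=\frac{Q_k8^{-k}}{768\,\ee^{10}A\Lambda n},\qquad b_k=1+\lceil(2\bar\ell/\eta_k)^2\rceil .
\]
Since $Q_k8^{-k}\ge2^{-6}$, a small $c_1$ ensures $\bar\tau\le\eta_k/2$. Batch size $b_k$ then gives accuracy at most $\eta_k$.

We claim that layer $k$ is a $(2^{-w_k},A\exp(5\sum_{i=k}^J\delta_i))$-solver, by downward induction and Lemma~\ref{lem:sweep}. The first condition in \eqref{cond} holds for $k=J$ by hypothesis. It holds for $k<J$ because $2^{-w_{k+1}}=\delta_k^2/16$. Since $\sum_i\delta_i\le2$, the second condition follows from
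\[
24\,\ee^{10}An_{k+1}\eta_kt_k\le8^{-k}/4\le\delta_k2^{-w_k}.
\]
Layer 1 is thus the required solver.

The total number of steps executed in layer $k$ is
\[
t_1\cdots t_k\le4Q_kB_k\prod_{i\ge1}\big(1+(2i+3)2^{-i}\big)\le4\ee^7Q_kB_k.
\]
Also $\sum_{k\le J}Q_kB_k\le2Q_J+2\Lambda\le4\Lambda$. This bounds the numbers of runs and estimates. The batch sizes sum to
\[
\cO\Big(\sum_{k\le J}Q_kB_kb_k\Big)=\cO\Big(\Lambda+(A\bar\ell\Lambda n)^2\sum_{k\ge1}\frac{2^{2k+1}64^k}{Q_k}\Big),
\]
and the last series converges.
\end{proof}

Define the \emph{cost} of a schedule as its number of global estimates plus $1/K$ times the sum of all its batch sizes. A global estimate needs two exchanges, and $b$ calls between consecutive exchanges fit in $1+b/K$ rounds. A schedule of cost $C$ therefore takes $\cO(1+C)$ rounds. From now on, put
\[
A=4\ee^{20},\qquad c_0=\min\Big\{\frac{c_1}4,\frac1{32A}\Big\},\qquad \Gamma=N\gamma+\frac{N^2\ell^2}{MK}.
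\]

\begin{lemma}[The routine \textsc{Solve}]\label{lem:solve}
There is a $(\frac1{16},A)$-solver of length $N$ with cost $\cO(\kappa^2\Gamma)$.
\end{lemma}
\begin{proof}
Suppose $\gamma>c_0$. Apply Lemma~\ref{lem:base} with global estimates of batch size $\cO(1+\ell^2/M)$. Then apply Lemma~\ref{lem:nest} with global estimates and $\Lambda=N$. The cost is $\cO(\kappa^2N(1+\frac{\ell^2}{MK})+\frac{N^2\ell^2}{MK})=\cO(\kappa^2\Gamma)$.

Suppose $\gamma\le c_0$, and let $n=\min\{N,\lfloor c_0/\gamma\rfloor\}$. Since $\tau\le1/256$, Lemma~\ref{lem:base} applies with local estimates of batch size $\cO(1+\ell^2)$. Since $4\tau n\le c_1$, Lemma~\ref{lem:nest} with local estimates extends it to a $(\frac1{16},4\ee^{10})$-solver of length $n$. We have $(1+\ell^2)/K\le\gamma$ and $n^2\ell^2/K\le(n\gamma)^2\le n\gamma$. The cost of this solver is therefore
\[
\cO\big((\kappa^2n(1+\ell^2)+n^2\ell^2)/K\big)=\cO(\kappa^2n\gamma).
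\]
If $n=N$ we are done. Otherwise $n\ge c_0/(2\gamma)$. Apply Lemma~\ref{lem:nest} again, with global estimates and $\Lambda=\lceil N/n\rceil\le2N/n=\cO(N\gamma)$. The cost is $\cO(\Lambda\kappa^2n\gamma+\Lambda+\frac{N^2\ell^2}{MK})=\cO(\kappa^2\Gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
Assumption~\ref{as1} implies that $\nabla f$ is $1$-Lipschitz and that
\begin{equation}\label{bias}
\|\bP(u)-\nabla f(x)\|\le|u-u^*(x)|_0\le\res(u).
\end{equation}
Smoothness gives $\Err(u_0)\le2\Delta$. If $\epsilon\ge2\Delta$ we return $u_0$, so assume $\epsilon<2\Delta$.

\textbf{Parameters.} Let $T_0=\lceil160\Delta/\epsilon\rceil$.
\begin{itemize}
\item If $N\gamma\le c_0$, take $H=\min\{T_0,\lfloor c_0/(N\gamma)\rfloor\}$ and $b=1+\lceil(32AN\ell)^2H\rceil$. Use a local estimate in line~\ref{l:g}.
\item If $N\gamma>c_0$, take $H=1$ and $b=1+\lceil(16A\ell)^2/M\rceil$. Use a global estimate in line~\ref{l:g}.
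\end{itemize}
Let $W=\lceil T_0/H\rceil$, so that $T_0\le T\le2T_0$, and set
\[
b'=1+\left\lceil\frac{512A^2N^2}{M}\Big(\ell^2H^2+\frac{\sigma^2}{W\epsilon}+\frac{\ell\sigma H}{\sqrt\epsilon}\Big)\right\rceil,\qquad
\rho=\max\Big\{\frac1W,\frac{512(AN\ell H)^2}{Mb'}\Big\}\le1.
\]
In both cases line~\ref{l:g} has accuracy at most $1/(16A)$, and
\begin{equation}\label{gain}
\tau(H-1)+\ell\sqrt{\frac{H-1}b}+\ell H\sqrt{\frac2{\rho Mb'}}
\le\frac1{AN}\Big(\frac1{32}+\frac1{32}+\frac1{16}\Big)=\frac1{8AN}.
\end{equation}

\textbf{Residuals.} With maxima over $0\le n\le N$, define
\[
r_t=\cR_{[N]}(u_t),\quad h_t=\|q_t^0\|_2,\quad e_t=\max_n\|q_t^n-\bS^n(u_t)\|_2,\quad d_t=\max_n\|z^n_{t+1}-z^n_t\|_2 .
\]
Let $\mathsf r$ be the Euclidean norm of $(r_t)_{0\le t\le T}$. Let $\mathsf h,\mathsf e,\mathsf d$ be the Euclidean norms of the other sequences over $0\le t<T$.

Only $x$ changes between $u_t$ and $u_t'$. Hence $\cR_{[N]}(u_t')\le r_t+h_t/2$ and $\cE_{[N]}(u_t',g_t)\le Ne_t+h_t/(32A)$. Lemma~\ref{lem:solve} gives $r_{t+1}\le(r_t+h_t)/16+ANe_t$. Lemma~\ref{lem:basic}(i) gives $d_t\le h_t/2+r_t+r_{t+1}$. Therefore
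\begin{equation}\label{rd}
\mathsf r\le r_0+\frac{\mathsf r+\mathsf h}{16}+AN\mathsf e,\qquad \mathsf d\le\frac{\mathsf h}2+2\mathsf r .
\end{equation}

\textbf{Estimation errors.} Put $V_i^2=\sum_{t=iH}^{iH+H-1}d_t^2$. Within epoch $i$, each use of line~\ref{l:sarah} adds to the error a bias of $\|\cdot\|_2$-norm at most $\tau d_t$. It also adds a martingale difference with second moment at most $\ell^2d_t^2/b$. By Cauchy--Schwarz and orthogonality,
\[
e_{iH+k}\le e_{iH}+\big(\tau\sqrt k+\ell/\sqrt b\big)V_i\qquad(1\le k<H).
\]
It follows that
\begin{equation}\label{e1}
\mathsf e\le\Big(H\sum_{i<W}e_{iH}^2\Big)^{1/2}+\Big(\tau(H-1)+\ell\sqrt{\tfrac{H-1}b}\Big)\mathsf d .
\end{equation}
Let $\bar\Xi$ be the averaged noise of the batch in line~\ref{l:storm}. That line multiplies the error at time $iH$ by $1-\rho$ and adds the conditionally centered term
\[
\rho\,\bar\Xi(u_{iH+H})+(1-\rho)\big(\bar\Xi(u_{iH+H})-\bar\Xi(u_{iH})\big).
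\]
During the epoch each variable moves by at most $\sqrt HV_i$ in $\|\cdot\|_2$. Hence
\[
e^2_{iH+H}\le(1-\rho)e_{iH}^2+\frac{2(\rho^2\sigma^2+\ell^2HV_i^2)}{Mb'} .
\]
Sum over $i<W$ and use $e_0^2\le\sigma^2/(MWb')\le W\rho^2\sigma^2/(Mb')$. This gives
\[
H\sum_{i<W}e_{iH}^2\le\frac{3T\rho\sigma^2}{Mb'}+\frac{2\ell^2H^2}{\rho Mb'}\mathsf d^2 .
\]
Together with \eqref{gain} and \eqref{e1}, we obtain
\begin{equation}\label{e2}
AN\mathsf e\le\Sigma+\frac{\mathsf d}8,\qquad \Sigma^2:=\frac{3A^2N^2T\rho\sigma^2}{Mb'} .
\end{equation}
Put $Y=r_0+\Sigma$. Inequalities \eqref{rd} and \eqref{e2} give $\frac{11}{16}\mathsf r\le Y+\mathsf h/8$. Since $AN\ge1$, we conclude that
\begin{equation}\label{re}
\mathsf r\le2Y+\mathsf h/4,\qquad \mathsf e\le2Y+\mathsf h/8 .
\end{equation}

\textbf{Descent.} Smoothness of $f$ and the step size $\frac12$ give
\[
\|\nabla f(x_t)\|^2+\tfrac12\|q_t^0\|^2\le4\big(f(x_t)-f(x_{t+1})\big)+\|q_t^0-\nabla f(x_t)\|^2 .
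\]
By \eqref{bias}, the last term has expectation at most $(e_t+r_t)^2$. By \eqref{re}, $(\mathsf e+\mathsf r)^2+\mathsf r^2\le40Y^2+\frac{13}{32}\mathsf h^2$. Summing over $t$ and absorbing the $\mathsf h^2$ term,
\[
\sum_{t<T}\E\|\nabla f(x_t)\|^2+\mathsf r^2\le4(f(x_0)-\inf f)+40Y^2\le80\Delta+80\Sigma^2 .
\]
Minkowski's inequality gives $\E\res(u_t)^2\le r_t^2$, so
\[
\E\,\Err(\tilde u)\le\frac{80\Delta}T+\frac{240A^2N^2\rho\sigma^2}{Mb'} .
\]
The first term is at most $\epsilon/2$. For either value in the definition of $\rho$, the choice of $b'$ makes the second at most $\frac{240}{512}\epsilon$.

\textbf{Rounds.} If $N\gamma\le c_0$, then $N^2\ell^2H/K\le(N\gamma)^2H\le N\gamma$. Otherwise $H=1$. In both cases, lines~\ref{l:g} and~\ref{l:sarah} cost $\cO(\Gamma)$ per iteration, $N^2\ell^2H/(MK)\le\Gamma$, and $W=\cO(1+N\gamma T)$. The initialization and line~\ref{l:storm} cost in total
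\[
W+1+\frac{2Wb'}K=\cO\Big(1+\Gamma T+\frac{N^2\sigma^2}{MK\epsilon}+\frac{N^2\ell\sigma T}{MK\sqrt\epsilon}\Big).
\]
The runs of \textsc{Solve} cost $\cO(\kappa^2\Gamma T)$. Since $T=\cO(\Delta/\epsilon)$, this proves \eqref{rounds}. Finally, let $\epsilon$ be a large enough universal multiple of the expression in \eqref{rate}. The nonconstant part of \eqref{rounds} is then at most $R/2$, which proves \eqref{rate}.
\end{proof}

\section{Proof for the Lower Bound}
\subsection{Construction and Auxiliary Lemmas}
Fix an angle $\alpha\in(0,1]$. If $N\alpha\ge\pi/2$, let $h=\lceil\pi/(2\alpha)\rceil$, $\vartheta=\pi/(2h)$, $B=\lfloor N/h\rfloor$ and $\mu=1$. Otherwise let $h=N$, $\vartheta=\alpha$, $B=1$ and $\mu=\sin(N\alpha)$. In the first case $B\ge N/(2h)\ge N\alpha/(2\pi)$, and in the second $\mu\ge2N\alpha/\pi$. Hence
\begin{equation}\label{angle}
\vartheta\le\alpha,\qquad \mu\ge\tfrac12\min\{1,N\alpha\},\qquad B\mu\ge N\alpha/7 .
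\end{equation}
For an integer $T$, index the coordinates of $\mathbb R^d$, $d=T(B+1)$, by pairs $(i,j)$ with $i\in[T]$ and $0\le j\le B$, in lexicographic order. Let $e_{i,j}$ be the basis vectors. The coordinates with $j\ge1$ are \emph{relay coordinates}. For the outer variable we abbreviate $x_i=x_{(i,0)}$.

We use three smooth $1$-Lipschitz functions on $\mathbb R$. The function $\psi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$. The function $\operatorname{cl}$ is the identity on $[-1,1]$ and has absolute value at most $2$. Finally, $\phi(t)=1/(1+\ee^{-t})$.

\textbf{Inner maps.} Let $C_1(x)=\sum_i\psi(x_i)e_{i,0}$. For $n\ge2$, let $C_n$ apply $\operatorname{cl}$ to each coordinate. For $n\le Bh$ and $j=\lceil n/h\rceil$, let $U_n$ rotate $e_{i,j-1}$ towards $e_{i,j}$ by the angle $\vartheta$ in their common plane, for every $i$, and fix the other coordinates. Put
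\[
V_n(y)=\sin\vartheta\sum_{i=1}^TC_n(y)_{(i,j-1)}\,e_{i,j}.
\]
For $n>Bh$, let $U_n$ be the identity and $V_n=0$. Define
\[
z^{n,*}(y)=U_nC_n(y),\qquad \bS^n(y,z)=z-z^{n,*}(y).
\]
Then A1 holds with $\kappa=1$, and $V_n$ is $\alpha$-Lipschitz. Along $u^*(x)$, the $i$th group of coordinates of each inner variable has norm $\psi(x_i)\le1$, so $\operatorname{cl}$ acts as the identity. Composing the rotations shows that $z^N_{(i,B)}=\mu\psi(x_i)$ there.

\textbf{Outer map.} With the convention $\psi(x_0)=1$, put
\[
F(x)=\sum_{i=1}^T\Big[\tfrac12\min\{x_i,0\}^2-\psi(x_{i-1})\phi(x_i)\Big].
\]
Let $\bP$ vanish on relay coordinates, and let
\[
\bP(u)_{(i,0)}=a\Big[\mu\min\{x_i,0\}-\operatorname{cl}\big(z^N_{(i-1,B)}\big)\phi'(x_i)-\mu\psi'(x_i)\phi(x_{i+1})\Big].
\]
Here $\operatorname{cl}(z^N_{(0,B)})$ means $\mu$, and the last term is omitted for $i=T$. Each bracket is an $\cO(1)$-Lipschitz function of at most three coordinates, and each coordinate enters at most two brackets. So A2 holds with $\zeta_0=\zeta_N=\frac12$ for a small universal $a>0$. Also, A3 holds with $f=a\mu F$.

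The definitions, together with $\psi'(0)=0$, give the following support property.
\begin{itemize}
\item[(Z)] If the arguments are supported on the first $k$ coordinates, then so is $\bS^n+V_n$. The maps $V_n$ and $\bP$ are then supported on the first $k+1$ coordinates, and $\bP$ vanishes on relay coordinates.
\end{itemize}

\textbf{Scaling.} Set $s=20\sqrt\epsilon/(a\mu)$ and $T=\lfloor a\mu\Delta/(400\epsilon)\rfloor$. In the final instance every map and oracle $G$ is replaced by $sG(\cdot/s)$, and $f$ by $s^2f(\cdot/s)$. This preserves Lipschitz constants and (Z), and it multiplies the noise magnitude by $s$. By \eqref{angle},
\begin{equation}\label{scale}
\alpha s\le C_*\sqrt\epsilon\max\{\alpha,1/N\},\qquad C_*:=40/a .
\end{equation}
A client's \emph{progress} is the number of relay coordinates at or before the largest index known to it. The progress of the algorithm is the maximum over clients.

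\begin{lemma}\label{lem:prog}
There is a universal $C_0$ such that the following holds whenever $\min\{1,N\alpha\}\Delta/\epsilon\ge C_0$. The scaled instance has $f(0)-\inf f+\res(0)^2\le\Delta$. Every zero-respecting algorithm with $\E\|\nabla f(\tilde x)\|^2\le\epsilon$ has expected final progress $\Omega(N\alpha\Delta/\epsilon)$.
\end{lemma}
\begin{proof}
For large $C_0$, \eqref{angle} gives $T\ge2$. We have $\res(0)=0$, $F(0)\le0$ and $F\ge-T$. The initial gap is thus at most $a\mu s^2T\le\Delta$.

Suppose $x_T=0$, and let $i$ be the first index with $x_i<2$. Then $\psi(x_{i-1})=1$, and all terms of $\partial_iF$ are nonpositive. So
\[
|\partial_iF(x)|\ge|\min\{x_i,0\}|+\phi'(x_i)\ge\phi'(2)>\tfrac1{10}.
\]
After scaling, $\|\nabla f(x)\|\ge a\mu s/10=2\sqrt\epsilon$. Hence $\tilde x_T\ne0$ with probability at least $\frac34$. On that event the progress is at least $(T-1)B$, which is $\Omega(N\alpha\Delta/\epsilon)$ by \eqref{angle}.
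\end{proof}

For the noisy instances, number the coordinates $1,\dots,d$ and define, before scaling,
\[
\Theta_k(y)=\max\{0,1-\|(y_k,\dots,y_d)\|\},\qquad \widetilde V_n(y)_k=\Theta_k(y)V_n(y)_k.
\]

\begin{lemma}\label{lem:mask}
Let $0<p\le1$. Give all clients the exact map $\bP$ and the oracles $\bS^n(y,z)+(1-\xi/p)\widetilde V_n(y)$, where one $\xi\sim\mathrm{Bernoulli}(p)$ is shared by the levels of a call. After scaling, Assumption~\ref{as2} holds if
\begin{equation}\label{noise}
10\alpha\le\ell\sqrt p\qquad\text{and}\qquad3\alpha s\le\sigma\sqrt p .
\end{equation}
A call increases the calling client's progress by at most $\xi$.
\end{lemma}
\begin{proof}
Let $X_k(y)=|V_n(y)_k|\,\mathbf 1\{\Theta_k(y)>0\}$. We have $V_n(y)_1=0$ and $|V_n(y)_k|\le\alpha\min\{|y_{k-1}|,2\}$ for $k\ge2$. From the first index with $\Theta_k(y)>0$ onwards, $y$ has norm less than $1$. Hence $\|\widetilde V_n(y)\|\le\|X(y)\|\le\sqrt5\,\alpha\le3\alpha$.

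If $\Theta_k(y)\ge\Theta_k(y')$, write
\[
\widetilde V_n(y)_k-\widetilde V_n(y')_k=\big(\Theta_k(y)-\Theta_k(y')\big)V_n(y)_k+\Theta_k(y')\big(V_n(y)_k-V_n(y')_k\big).
\]
Otherwise exchange $y$ and $y'$. Since $\Theta_k$ is $1$-Lipschitz, the absolute value is in both cases at most
$\|y-y'\|(X_k(y)+X_k(y'))+|V_n(y)_k-V_n(y')_k|$.
So $\widetilde V_n$ is $7\alpha$-Lipschitz, and hence $10\alpha$-Lipschitz with respect to $|\cdot|_n$. The factor $1-\xi/p$ has mean zero and variance at most $1/p$. This proves the first claim.

If $y$ is supported on the first $k$ coordinates, then $\widetilde V_n(y)$ and $V_n(y)$ agree beyond them. The second claim now follows from (Z).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Let the algorithm use $R\ge1$ rounds. We prove each of the five terms on its own instance; the instance for the largest term then gives the theorem. Terms equal to zero need no proof. Take $c\le1/C_0$, so that Lemma~\ref{lem:prog} applies unless $N\alpha\Delta/\epsilon<C_0$. In Cases 1--3, that exception makes the claimed term $\cO(1)$, and $R\ge1$ suffices.

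\textbf{Case 1: heterogeneity.} Take $\alpha=\min\{1,\tau\}/3$. Divide the clients into two groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, and assign the successive relay coordinates to the groups alternately. For a client $m$ in a group of size $M'$, let $\Pi^m$ be diagonal, with entry $M/M'\le3$ on the coordinates of its group and $0$ elsewhere. Use exact oracles for $\bP^m=\bP$ and
\[
\bS^{m,n}=\bS^n+V_n-\Pi^mV_n .
\]
These maps average to $\bS^n$, because $V_n$ is supported on relay coordinates. Each client has heterogeneity at most $2\sqrt2\,\alpha\le\tau$. By (Z), a client cannot discover or pass an unknown relay coordinate of the other group. Progress therefore grows by at most one per round, and $R=\Omega(N\alpha\Delta/\epsilon)$.

\textbf{Case 2: sequential calls.} Take $\alpha=1$, identical clients and exact oracles. By (Z), progress grows by at most $K$ per round. So $R=\Omega(N\Delta/(K\epsilon))$.

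\textbf{Case 3: local noise.} Use Lemma~\ref{lem:mask} with $p=1/K$ and $\alpha=\min\{1,\ell/\sqrt K\}/10$. The first condition in \eqref{noise} is immediate. For small $c$, the second follows from \eqref{scale}, since
\[
3\alpha s\sqrt K\le3C_*\sqrt\epsilon\max\{\ell,\sqrt K/N\}\le\sigma .
\]
In one round, progress grows by at most the maximum of $M$ variables $Y_m\sim\mathrm{Binomial}(K,1/K)$. By Jensen's inequality,
\[
\E\max_mY_m\le\log\big(M\,\E\,\ee^{Y_1}\big)\le\log M+2 .
\]
Hence $R=\Omega(N\alpha\Delta/(\epsilon\log(2M)))$.

\textbf{Case 4: additive noise.} Here we use a separate instance with $d=1$. Let $\varsigma=4\sqrt\epsilon/N$, $p=\varsigma^2/(\varsigma^2+\sigma^2)$ and $\xi\sim\mathrm{Bernoulli}(p)$. For all clients take
\[
s^{m,1}(x,z;\xi)=z-\frac{\varsigma\xi}p,\qquad s^{m,n}(y,z;\xi)=z-y-\frac{\varsigma\xi}p\quad(n\ge2),\qquad \bP=\frac{x-z^N}2 .
\]
The noise is additive with variance $\sigma^2$, and $f(x)=(x-N\varsigma)^2/4$. Also $f(0)+\res(0)^2=20\epsilon\le\Delta$ and $f'(0)^2=4\epsilon$. All queries and answers remain zero until some $\xi$ equals $1$, and the output must be nonzero with probability at least $\frac34$. So $MKRp\ge\frac34$, which gives $MKR=\Omega(N^2\sigma^2/\epsilon)$.

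\textbf{Case 5: total samples.} Use Lemma~\ref{lem:mask} with $\sqrt p=3C_*\sqrt\epsilon/(N\sigma)$ and $\alpha=\ell\sqrt p/10$. For small $c$, the assumptions on $\epsilon$ give $p\le1$ and $\alpha\le1/N$. Then \eqref{scale} implies \eqref{noise}. The expected progress is at most $MKRp$, so Lemma~\ref{lem:prog} gives
\[
MKR=\Omega\Big(\frac{N\alpha\Delta}{\epsilon p}\Big)=\Omega\Big(\frac{N^2\ell\sigma\Delta}{\epsilon^{3/2}}\Big).
\]
If instead $N\alpha\Delta/\epsilon<C_0$, this quantity is $\cO(1/p)=\cO(N^2\sigma^2/\epsilon)$, and Case 4 supplies the bound.
\end{proof}

\section{Proof of Proposition~\ref{prop}}
\begin{proof}
With identical clients and exact oracles, all estimators of FedMSA are exact. Number its local steps consecutively by $k$. Put $a=\beta(1+\mathrm i)$, $r_k^0=0$ and $r_k^n=z_k^n-z_k^{n-1}$. Then $x_k=0$, $r_0=(1,0,\dots,0)$ and $r^n_{k+1}=(1-a)r_k^n+ar_k^{n-1}$. Hence, for $k\ge N-1$,
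\[
r_k^N=\binom k{N-1}a^{N-1}(1-a)^{k-N+1}.
\]
If $\beta\ge1$, then $|r^N_{N-1}|^2\ge2^{N-1}$. If $\beta<1$, then $|a|=\sqrt2\beta$ and $|1-a|\ge1-\beta$ give
\[
|r_k^N|\ge2^{(N-1)/2}\Pr(X_k=N-1),\qquad X_k\sim\mathrm{Binomial}(k,\beta).
\]
Choose $k$ with $\lfloor(k+1)\beta\rfloor=N-1$. Then $N-1$ is a mode of $X_k$, and $\E X_k<N$. By Markov's inequality, the $2N$ values below $2N$ carry probability at least $\frac12$. The mode therefore has probability at least $1/(4N)$.

In both cases some fixed iterate has $|r_k^N|^2\ge2^N/(32N^2)$. For large $R$, FedMSA outputs that iterate with probability at least $1/(KR)$.
\end{proof}
\end{document}
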